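# Near-Optimal Distributed Control over Arbitrary Lossy Networks for Dynamically Decoupled Agents with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider stable, dynamically decoupled linear agents with convex input constraints, coupled through a smooth, strongly convex cost on a graph of bounded degree. The agents communicate over an arbitrary network whose packets suffer exogenous, possibly correlated, delays and losses. We give a protocol whose expected cost exceeds that of the best possible protocol on the same network by at most $\varepsilon$ times the cost of applying no input. Each agent needs the other agents' models and a conditional simulator of the disturbances and links. It simulates $(1/\varepsilon)^{O(\sqrt\kappa\log(\kappa\Delta))}$ scenarios per input, where $\kappa$ is the condition number of the cost and $\Delta$ measures how local the coupling is. This number does not depend on the number of agents, the horizon, or the network. For independent disturbances and independent Markov links, the protocol runs in polynomial time when $\kappa$ and $\Delta$ are fixed. Conversely, for large $\kappa$ and $\varepsilon\le\kappa^{-2}$, every protocol that knows correlated link statistics only through the simulator needs $(1/\varepsilon)^{\Omega(\sqrt\kappa)}$ scenarios per input on some linear-quadratic problem.**

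***Index Terms*—distributed model predictive control, packet loss, time delays, team decision theory, multilevel Monte Carlo.**

## I. Introduction

Distributed model predictive control (MPC) usually aims to reproduce the inputs of a centralized controller. The SOD-MPC method of Shorinwa and Schwager [1] does so by exchanging values of the coupling constraints over a graph that stays fixed during each solve. For dynamically decoupled linear agents, they also derive a law that combines feedback on each agent's own state with feedforward from its neighbors. In their simulations with time delays, this law outperforms a centralized controller applied in open loop.

Their experiment suggests that the centralized solution is the wrong target once packets are late or lost. The right target is the best closed loop that any protocol can achieve on the given network. In that closed loop, each agent must anticipate what its neighbors have heard, what they expect their own neighbors to have heard, and so on. The number of cases to consider is exponential in the number of packets.

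We show that the agents can approach this target without enumerating the cases. Each agent relays what it knows and evaluates an accelerated gradient method for the whole team's *policies* at the single history that it has observed. It obtains the other agents' iterates by simulating those agents, recursively. A multilevel estimator keeps the recursion polynomial in the accuracy.

### Contributions

The following results concern stable, dynamically decoupled agents with smooth, strongly convex costs of bounded coupling degree (Assumption 1).

- Given a conditional simulator, our protocol is $\varepsilon$-optimal among all protocols and satisfies the input constraints. Its number of scenarios per input is polynomial in $1/\varepsilon$ and independent of the network size and horizon (Theorem 1). The network may have cycles, correlated losses, random delays, and no acknowledgments.
- For independent disturbances and independent Markov links, this gives a polynomial-time approximation scheme at fixed conditioning and locality (Corollary 1). For finite-memory agents and memoryless links of bounded degree, all resources per step are independent of the network size and horizon (Corollary 2).
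- In the simulator model, the exponent of $1/\varepsilon$ is optimal up to a logarithmic factor in $\kappa$ (Theorem 2). The lower bound uses correlated links.

Unlike [1], we treat coupling constraints through penalties, and we do not keep the agents' models private. Our results concern complexity, and the constants are too large for direct use.

## II. Related Works

Real-time distributed MPC methods guarantee stability with finitely many iterations per sample [2], [3], including asynchronous iterations [4]. A truncated linear-quadratic regulator is nearly optimal when each agent instantly observes a large enough neighborhood [5]. These results do not compare a controller with the best one for a given unreliable network.

Team decision theory [6] makes that comparison. Explicit linear-quadratic solutions exist for fixed delays on general graphs [7], [8], for two players with varying delays [9], and for a star with lossy uplinks and perfect downlinks [10]. Several of these allow dynamic coupling, which we exclude. None allows input constraints, and [9] leaves the case of several players open. Discrete team problems are NP-hard [11], and finite approximations of continuous ones [12] quantize each agent's observation space, whose dimension here grows with the network and horizon. We know of no earlier polynomial guarantee for lossy networks with cycles.

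Even with one agent, the standard bounds for scenario trees grow exponentially with the horizon [13]. Recursive evaluation along one sample path avoids building the tree, and has been used for optimal stopping [14] and for first-order methods in centralized multistage programs [15]. Our estimator adapts multilevel Monte Carlo [16] and multilevel Picard iterations [17], which have also been applied to Bellman equations [18]. The outer iteration is Nesterov's method [19] with inexact gradients [20]. Our step is to make this recursion an inexact gradient method on a space of randomized team policies, which needs no Bellman equation and no nesting of information. Our lower bound combines the chain quadratic of [19] with the encoding of a product of orthogonal maps in a linear system, as in [21].

Section IV formulates the problem. Section V presents and analyzes the protocol, and Section VI describes its implementation. Section VII gives the lower bound, and Section VIII concludes.

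## III. Preliminaries and Notation

For a random vector $z$, we write $\|z\|=(\mathbb E|z|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm. Matrix norms are spectral norms, and $\Pi_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$.

**Definition 1** (Condition Number). *A differentiable function $f$ on a Hilbert space is $m$-strongly convex and $L$-smooth if, for all $u,u'$,*
$$\tfrac m2|u'-u|^2\le f(u')-f(u)-\langle\nabla f(u),u'-u\rangle\le\tfrac L2|u'-u|^2 .$$
*Its condition number is $\kappa=L/m$.*

Such a function has an $L$-Lipschitz gradient. If it is nonnegative, then $|\nabla f|^2\le 2Lf$. We also use the fact that the norm of a symmetric matrix with nonnegative entries is at most its largest row sum.

## IV. Problem Formulation

Each of $N$ agents evolves according to
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\qquad u_i(t)\in\mathcal U_i, \tag{1}$$
for $t=0,\dots,T-1$, where $\mathcal U_i$ is closed, convex, and contains $0$. With $z_i=(x_i,u_i)$, the team incurs the cost
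$$f=\sum_{t=0}^{T-1}h_t\big(z_1(t),\dots,z_N(t)\big). \tag{2}$$

### Coupling Graph

An undirected coupling graph has neighbor sets $\mathcal N_i$ of size at most $D$. The gradient of $h_t$ with respect to $z_i$ depends only on $z_j$ for $j\in\mathcal N_i\cup\{i\}$.

The main example is a sum of local costs and penalties $\rho|\phi^i_{ij}(z_i)-\phi^j_{ij}(z_j)|^2$ for the affine coupling constraints of [1]. Under independent disturbances and lost packets, such constraints generally cannot hold exactly. Smooth convex penalties on the states are also allowed.

### Communication Network

A packet sent from agent $j$ to agent $i$ at time $t$ has a random delay $d_{ji}(t)\in\{1,2,\dots,\infty\}$, where $\infty$ denotes a loss or an absent link. The communication graph need not be related to the coupling graph. A *scenario* $\omega$ consists of all initial states, disturbances, and delays. Its law $P$ is arbitrary, but does not depend on the inputs or on the contents of the packets.

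Each agent measures its own state and sees the time-stamped packets that reach it. A *protocol* is any causal rule for choosing inputs and packet contents. It may be nonlinear or randomized and may use packets of unlimited length. We denote the least expected cost of any protocol by $J^\star$.

We call a pair $a=(i,t)$ a *decision*. Its *history* $I_a=I_a(\omega)$ is the following set of records:

- the values $x_i(0)$ and $w_i(s)$ for $s<t$;
- for each $j$ and $s<t$, the value of $d_{ji}(s)$ if that packet has arrived, and otherwise the fact that $d_{ji}(s)>t-s$;
- all records in $I_{(j,s)}$, for every packet from $(j,s)$ that has arrived.

Eliminating the states makes (2) a function $f(u,\omega)$ of the vector $u=(u_a)$ of all inputs. We write $\nabla_af$ for its gradient with respect to $u_a$, $\mathcal U_a$ for $\mathcal U_i$, and $J(u)=\mathbb Ef(u,\omega)$.

**Assumption 1.** *There are $c\ge1$ and $\alpha\in(0,1)$ with $\|A_i^{p-1}B_i\|\le c\alpha^p$ for all $i$ and $p\ge1$. Each $h_t$ is nonnegative and has an $L_0$-Lipschitz gradient. Each $f(\cdot,\omega)$ is $m$-strongly convex and $L$-smooth, and $J(0)<\infty$.*

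Suppose that each $h_t$ is a convex function plus $\frac m2\sum_i|u_i|^2$. Then $f$ is $m$-strongly convex and we can take $L=L_0c^2/(1-\alpha)^2$, so $\kappa$ does not grow with $N$ or $T$.

**Assumption 2** (Simulator). *Each agent knows the dynamics, costs, and constraints. Given a decision $a$ and a history $\iota$, it can draw an independent scenario from $P(\cdot\mid I_a=\iota)$.*

**Lemma 1** (Static Reduction). *The value $J^\star$ is the minimum of $J(u)$ over square-integrable policies in which each $u_a$ is a $\mathcal U_a$-valued function of $I_a$. The minimizer $u^\star$ is unique.*

*Proof.* Fix the random seeds of a protocol. By induction on $t$, the state, input, and outgoing packets of agent $i$ at time $t$ are functions of $I_{(i,t)}$. Conversely, each agent can recover its disturbances from (1), so sending its history in every packet makes every such policy implementable. These policies form a closed convex subset of a Hilbert space, on which $J$ is continuous and strongly convex. □

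**Remark 1** (Exact Solutions). Computing $J^\star$ exactly is #P-hard, even for independent losses and $\kappa=1$. Take an acyclic graph with unreliable arcs, and let its nodes transmit in topological order. Give the source a random sign $w$, charge the final input $u$ of the terminal $(u-w)^2$, and charge every other input its square. Then $J^\star$ is the probability that no working path joins the source to the terminal, which is #P-hard to compute [22].

## V. Distributed Control

The gradient of $J$ with respect to the policy of decision $a$ is $\mathbb E[\nabla_af(u,\omega)\mid I_a]$. An agent can estimate it by drawing scenarios and running the other agents' previous iteration on each of them. There are two obstacles. First, $\nabla_af$ involves inputs at all times. Second, drawing $1/\varepsilon$ scenarios at each of $\log(1/\varepsilon)$ nested iterations has superpolynomial cost.

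We remove the first obstacle by using earlier, cheaper iterates for inputs that are distant in time. Define
$$S=\frac{2(D+1)L_0c^2}{(1-\alpha)(1-\alpha^2)},\qquad \tau=\Big\lceil\frac{\ln(64S/m)}{\ln(1/\alpha)}\Big\rceil,\qquad \Delta=2\tau(D+1). \tag{3}$$
The *offset* between $a=(i,t)$ and $b=(j,s)$ is $r(a,b)=\lfloor|t-s|/\tau\rfloor$ if $j\in\mathcal N_i\cup\{i\}$, and $\infty$ otherwise.

**Lemma 2** (Locality). *At most $\Delta$ decisions lie at each finite offset from a given decision. There are entrywise nonnegative matrices $W^{(r)}$, supported on the pairs at offset $r$, such that $\|W^{(r)}\|\le m\,64^{-r}$ for $r\ge1$ and*
$$|\nabla_af(u,\omega)-\nabla_af(u',\omega)|\le\sum_{r\ge0}\sum_bW^{(r)}_{ab}|u_b-u'_b|. \tag{4}$$

*Proof.* See Appendix A. □

Given iterates $y^1,y^2,\dots$, with $y^j=0$ for $j\le0$ and for $j=-\infty$, we define the level-$l$ gradient
$$\hat G_a^l=\nabla_af\Big(\big(y_b^{\,l-r(a,b)}\big)_b,\ \omega\Big)\quad(l\ge0),\qquad \hat G_a^{-1}=0. \tag{5}$$
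We remove the second obstacle by writing $\hat G^k_a=\sum_{l=0}^k(\hat G_a^l-\hat G_a^{l-1})$. The late differences are expensive to evaluate, but they are small and so need few samples.

With $\theta=1/\sqrt\kappa$ and a gradient estimate $G_a^k$, the update is
$$u_a^{k+1}=\Pi_{\mathcal U_a}\big(y_a^k-G_a^k/L\big),\qquad y_a^{k+1}=u_a^{k+1}+\frac{1-\theta}{1+\theta}\big(u_a^{k+1}-u_a^k\big). \tag{6}$$

**Algorithm 1: Distributed Control by Multilevel Simulation**

At each time $t$, in parallel for $i=1,\dots,N$, with $a=(i,t)$:

1. Update $I_a$ from the measured state and the arriving packets.
2. Apply the input $u_a^K$ returned by Plan$(a,I_a,K)$.
3. Send $I_a$ on every outgoing link.

**Function** Plan$(a,\iota,\bar k)$

1. Set $u_a^0=y_a^0=0$.
2. For $k=0,\dots,\bar k-1$:
   - For each $l=0,\dots,k$, generate $M^{k-l+1}$ independent samples as follows.
     - Draw $\omega'$ from $P(\cdot\mid I_a=\iota)$.
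     - For each $b\ne a$ with $r(a,b)<l$, obtain the iterates $y_b^j$ from one call to Plan$(b,I_b(\omega'),l-r(a,b))$, with fresh randomness.
     - Evaluate $\hat G_a^l-\hat G_a^{l-1}$ from (5), using $\omega'$, these iterates, and the iterates $y_a^j$ of the present call.
   - Let $G_a^k$ be the sum over $l$ of the sample means, and apply (6).
3. Return $u_a^{\bar k}$ and $y_a^0,\dots,y_a^{\bar k}$.

All recursive calls run inside the agent that makes the first call, so no agent waits for a packet. Different decisions use independent randomness.

**Theorem 1** (Near-Optimality). *Let Assumptions 1 and 2 hold, let $0<\varepsilon\le1/2$, and set*
$$K=\lceil3\sqrt\kappa\ln(2/\varepsilon)\rceil,\qquad M=\lceil450\kappa^2\rceil .$$
*For every law $P$, the inputs of Algorithm 1 satisfy the input constraints, and their expected cost is at most*
$$J^\star+\varepsilon J(0). \tag{7}$$
*The number of simulator calls for each input is at most*
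$$(5M\Delta)^K=(1/\varepsilon)^{O(\sqrt\kappa\log(\kappa\Delta))}, \tag{8}$$
*where the implied constant is absolute.*

When the cost of applying no input is of order $NT$, (7) bounds the excess cost per agent and per step by $O(\varepsilon)$.

### A. Convergence Analysis

For the analysis, consider the top-level calls of all decisions on the true scenario $\omega$. Let $\sigma_a=(\sigma_a^0,\sigma_a^1,\dots)$ be the randomness of decision $a$, where $\sigma_a^k$ is used in iteration $k$, including its recursive calls.

Let $\mathcal H$ be the Hilbert space of square-integrable vectors $u$ in which $u_a$ is a function of $(I_a,\sigma_a)$. Let $\mathcal C\subset\mathcal H$ be the set where $u_a\in\mathcal U_a$ almost surely for all $a$. The functional $J$ is $m$-strongly convex and $L$-smooth on $\mathcal H$, with
$$(\nabla J(u))_a=\mathbb E[\nabla_af(u,\omega)\mid I_a,\sigma_a].$$
For fixed seeds, an element of $\mathcal C$ is a policy as in Lemma 1. Hence $u^\star$ minimizes $J$ over $\mathcal C$.

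The projection onto $\mathcal C$ acts pointwise. Therefore (6) is an accelerated projected gradient method in $\mathcal H$, with gradient error $e^k=G^k-\nabla J(y^k)$. Define $\tilde u^0=0$ and
$$\tilde u^k=\frac{u^k-(1-\theta)u^{k-1}}\theta,\qquad \Phi^k=J(u^k)-J^\star+\frac m2\|\tilde u^k-u^\star\|^2 .$$

**Lemma 3** (Sufficient Descent). *For all $k\ge0$,*
$$\|y^k-u^\star\|^2\le\frac{2\Phi^k}m,\qquad \Big(1-\frac\theta2\Big)\Phi^{k+1}\le(1-\theta)\Phi^k+\frac\theta m\|e^k\|^2 . \tag{9}$$

*Proof.* See Appendix B. □

Let $\gamma=1-\theta/3\ge2/3$, and let $R_j^2=4J(0)\gamma^j/m$ for every integer $j$.

**Lemma 4** (Gradient Error). *If $\|y^j-u^\star\|\le R_j$ for $0\le j\le k$, then $\|e^k\|\le mR_k/4$.*

*Proof.* See Appendix C. □

*Proof of Theorem 1.* We show by induction that $\Phi^k\le mR_k^2/2$. Strong convexity gives $\frac m2\|u^\star\|^2\le J(0)-J^\star$, so $\Phi^0\le2J(0)=mR_0^2/2$. If the bound holds up to $k$, Lemmas 3 and 4 give
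$$\Phi^{k+1}\le\frac{1-7\theta/8}{1-\theta/2}\cdot\frac{mR_k^2}2\le\Big(1-\frac{3\theta}8\Big)\frac{mR_k^2}2\le\frac{mR_{k+1}^2}2 .$$
Thus $J(u^K)-J^\star\le2J(0)e^{-\theta K/3}\le\varepsilon J(0)$. Feasibility follows from the projection in (6).

Let $n_k$ be the largest number of scenarios drawn by a call with $\bar k=k$. Then $n_0=0$ and, by Lemma 2,
$$n_{k+1}\le n_k+\sum_{l=0}^kM^{k-l+1}\Big(1+\Delta\sum_{j=1}^ln_j\Big).$$
Put $Z=5M\Delta$, and suppose that $1+n_j\le Z^j$ for $j\le k$. The term in parentheses is at most $2\Delta Z^l$. Since $Z\ge2M$, we obtain $1+n_{k+1}\le(1+4M\Delta)Z^k\le Z^{k+1}$, which proves (8). □

## VI. Closed-Loop Implementation

For the usual models of unreliable links, the simulator is explicit. We fix the dimensions of the agents. We count a draw of a disturbance or delay, a projection onto $\mathcal U_i$, and a local gradient of a stage cost as one operation each.

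**Corollary 1** (Polynomial Time). *Let Assumption 1 hold, and let the agents know the models and $P$. Suppose that the initial states, the disturbances $w_i(t)$, and the links are mutually independent. Suppose also that the delays on each link follow a Markov chain with a bounded number of states. Then Algorithm 1 attains (7) with $\mathrm{poly}(N,T)(5M\Delta)^K$ operations per input, on any communication graph.*

*Proof.* A scenario has history $\iota$ at $a$ if and only if it agrees with every record in $\iota$. Indeed, agreement fixes which packets have reached $a$. It then fixes which packets had reached their senders, and so on backward in time.

Each record constrains one coordinate of the scenario, and the delays alone determine which disturbances are recorded. To sample given $\iota$, we therefore keep the recorded initial states and disturbances and redraw the others. We draw each link's chain conditioned on its recorded constraints, by forward filtering and backward sampling. This step, the computation of the histories $I_b(\omega')$, and the evaluation of (5) all take polynomial time. □

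**Corollary 2** (Local Implementation). *In Corollary 1, suppose also that $A_i^\nu=0$ for all $i$, that the delays are independent over time, and that the communication graph has degree at most $D$. Then the packet length, memory, and computation per step are polynomial in $1/\varepsilon$ and independent of $N$ and $T$. Each agent needs models only within $O(\nu K)$ hops in the union of the two graphs.*

*Proof.* For $a=(i,t)$, the gradient $\nabla_af$ now involves only agent $i$ and its coupling neighbors, within $\nu$ steps of $t$. Calls for other decisions can be dropped. The recursion has depth at most $K$. Hence every decision visited and every disturbance read lies within $K+1$ hops and $(K+1)\nu$ steps of $a$.

Let $t_0=t-(K+1)\nu$. A record dated $t_0$ or later can reach a visited decision only through packets sent at $t_0$ or later, and so through $O(\nu K)$ hops. By independence, older records do not affect the conditional law of these coordinates. It therefore suffices to relay records at most $(K+1)\nu$ steps old and to simulate a region with $(D+1)^{O(\nu K)}$ coordinates. □

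**Remark 2** (Unstable Agents). Suppose that the inputs are unconstrained and each $h_t$ is strongly convex in all its arguments. Substitute $u_i=F_ix_i+u_i'$, where $A_i+B_iF_i$ is stable. This preserves the set of protocols and puts stabilizable agents under Assumption 1. The value $J(0)$ becomes the cost of the local feedback.

**Remark 3** (Other Information Patterns). The analysis in Section V-A uses only that each $I_a$ is a function of $\omega$. It therefore also covers link-level acknowledgments, and noisy linear measurements after each agent subtracts the effect of its own inputs. With $N=1$, it bounds the scenarios needed for input-constrained stochastic control independently of the horizon.

## VII. Lower Bound

We now show that the exponent in (8) must grow with the condition number. A *simulation-based protocol* knows the dynamics, costs, and constraints, but accesses $P$ only through the simulator. It may otherwise compute without limit, and may share offline simulations among all agents. We count all calls, offline and online, in the worst case.

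**Theorem 2** (Optimality of the Exponent). *There are absolute constants $c_0,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $0<\varepsilon\le\kappa^{-2}$, there are an unconstrained linear-quadratic problem and a family of laws $P$ such that:*

1. *Assumption 1 holds with condition number at most $\kappa$, and $D$, $L_0$, $c$, $\alpha$ are absolute constants.*
2. *The laws differ only in their correlated packet losses.*
3. *Every simulation-based protocol that attains (7) for all these laws makes at least $NT\,(1/\varepsilon)^{c_0\sqrt\kappa}$ simulator calls in total.*

*Proof.* See Appendix D. □

On these problems $\Delta=O(\log\kappa)$, so Theorem 1 uses $(1/\varepsilon)^{O(\sqrt\kappa\log\kappa)}$ calls per input. The two exponents agree up to the factor $\log\kappa$.

## VIII. Conclusion

For stable, dynamically decoupled agents with smooth, strongly convex, locally coupled costs, the best closed loop on an arbitrary lossy network can be approximated with a number of scenarios per input that is independent of the network and horizon. That number is polynomial in $1/\varepsilon$, and in the simulator model its exponent is $\sqrt\kappa$ up to logarithmic factors.

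We have not treated dynamic coupling, which lets agents signal through the plant, or hard state and coupling constraints. We also leave open whether independent losses admit a scheme that is polynomial in $\kappa$.

## IX. Appendix

### A. Proof of Lemma 2

An offset from $(i,t)$ involves at most $D+1$ agents and $2\tau$ times, which gives the count.

Let $\Gamma_i(p)$ be the response of $z_i(t+p)$ to $u_i(t)$, so that $\|\Gamma_i(p)\|\le c\alpha^p$ for $p\ge0$. For $a=(i,t)$,
$$\nabla_af=\sum_{t'\ge t}\Gamma_i(t'-t)^{\mathsf T}\nabla_{z_i}h_{t'}(z(t')).$$
The gradient $\nabla_{z_i}h_{t'}$ changes by at most $L_0\sum_{j\in\mathcal N_i\cup\{i\}}|z_j-z_j'|$ when $z$ changes to $z'$. Moreover,
$$\sum_{t'\ge\max(t,s)}\alpha^{t'-t}\alpha^{t'-s}\le\frac{\alpha^{|t-s|}}{1-\alpha^2}.$$
Hence (4) holds with the weight $L_0c^2\alpha^{|t-s|}/(1-\alpha^2)$ for $b=(j,s)$ and $j\in\mathcal N_i\cup\{i\}$.

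These weights are symmetric. Their row sums are at most $S$, so $\nabla f$ is $S$-Lipschitz and $S\ge m$. The weights at offset $r\ge1$ have row sums at most
$$S\alpha^{r\tau}\le S\big(m/(64S)\big)^r\le m\,64^{-r}.$$
□

### B. Proof of Lemma 3

From (6), $y^k=(u^k+\theta\tilde u^k)/(1+\theta)$. Both $u^k$ and $\tilde u^k$ lie within $(2\Phi^k/m)^{1/2}$ of $u^\star$, the former by strong convexity. This gives the first inequality in (9).

For the second, we drop the index $k$ and write $+$ for $k+1$. For any $z\in\mathcal C$, the projection in (6) gives
$$\langle\nabla J(y)+e+L(u^+-y),\,z-u^+\rangle\ge0 .$$
Combining this with the upper bound of Definition 1 at $u^+$ and the lower bound at $z$, both expanded about $y$, yields
$$J(u^+)\le J(z)+\frac{L-m}2\|z-y\|^2-\frac L2\|z-u^+\|^2+\langle e,z-u^+\rangle. \tag{10}$$
Take $z=(1-\theta)u+\theta u^\star$. Then
$$z-u^+=\theta(u^\star-\tilde u^+),\qquad z-y=\theta\Big(u^\star-\frac{\theta u+\tilde u}{1+\theta}\Big).$$
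Since $m=L\theta^2$, convexity of the squared norm gives
$$\frac{L-m}2\|z-y\|^2\le\frac m2(1-\theta)\big(\theta\|u-u^\star\|^2+\|\tilde u-u^\star\|^2\big).$$
Strong convexity gives
$$J(z)\le(1-\theta)J(u)+\theta J^\star-\frac m2\theta(1-\theta)\|u-u^\star\|^2 .$$
Substituting both into (10), we obtain
$$\Phi^+\le(1-\theta)\Phi+\theta\langle e,u^\star-\tilde u^+\rangle .$$
Finally,
$$\langle e,u^\star-\tilde u^+\rangle\le\frac{\|e\|^2}m+\frac m4\|\tilde u^+-u^\star\|^2\le\frac{\|e\|^2}m+\frac{\Phi^+}2 .$$
□

### C. Proof of Lemma 4

Here $\hat G^l$ denotes (5) evaluated on the true scenario and the top-level iterates. The hypothesis extends to $j<0$, because $y^j=y^0$ and $R_j\ge R_0$. Note that $R_{j-1}\le\frac54R_j$.

*Bias.* For $0\le l\le k$, Lemma 2 and the triangle inequality give
$$\|\hat G^l-\nabla f(y^l,\omega)\|\le\sum_{r\ge1}m\,64^{-r}\|y^l-y^{l-r}\|\le2mR_l\sum_{r\ge1}\Big(\frac5{256}\Big)^r\le\frac{mR_l}{25}. \tag{11}$$

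*Differences.* For $1\le l\le k$, (11) and smoothness give
$$\|\hat G^l-\hat G^{l-1}\|\le\Big(L+\frac m{25}\Big)(R_l+R_{l-1})\le3LR_l. \tag{12}$$
The final bound also holds for $l=0$, since $\|\hat G^0\|^2=\|\nabla f(0,\omega)\|^2\le2LJ(0)\le L^2R_0^2$.

*Law of the samples.* Let $\mathcal G_a^k$ be generated by $I_a$ and $\sigma_a^0,\dots,\sigma_a^{k-1}$. It determines $y_a^0,\dots,y_a^k$.

Given $\mathcal G_a^k$, the true scenario has law $P(\cdot\mid I_a)$, and the seeds $\sigma_b$ for $b\ne a$ are independent of it with their original law. The simulated scenario and the fresh seeds of one sample have exactly this conditional law. Moreover, the first $j$ iterations of Plan do not depend on $\bar k\ge j$.

Consequently, given $\mathcal G_a^k$, the samples in iteration $k$ are independent, and each level-$l$ sample has the conditional law of $\hat G_a^l-\hat G_a^{l-1}$. The means telescope:
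$$\mathbb E[G_a^k\mid\mathcal G_a^k]=\mathbb E[\hat G_a^k\mid\mathcal G_a^k].$$
Also $(\nabla J(y^k))_a=\mathbb E[\nabla_af(y^k,\omega)\mid\mathcal G_a^k]$, because $y^k$ does not depend on $\sigma_a^j$ for $j\ge k$. By (11) and Jensen's inequality, the vector of conditional means of $e^k$ has norm at most $mR_k/25$.

*Variance.* By conditional independence, (12), and $M\gamma\ge2$,
$$\sum_a\mathbb E\big|G_a^k-\mathbb E[G_a^k\mid\mathcal G_a^k]\big|^2\le\sum_{l=0}^k\frac{9L^2R_l^2}{M^{k-l+1}}\le\frac{18L^2R_k^2}M\le\frac{m^2R_k^2}{25}.$$
Therefore $\|e^k\|\le(\frac1{25}+\frac15)mR_k\le mR_k/4$. □

### D. Proof of Theorem 2

Fix $n\ge1$ and $0<\delta\le1/16$. Let $\beta\in\{0,1\}^n$ be uniform, and let $w$ be an independent uniform sign. The laws are indexed by functions $\xi:\{0,1\}^n\to\{\pm1\}$.

*Agents.* Let $T=n+2$ and $A_i=B_i=0$. A source agent has state $w$ at all times, and all other states are zero. There is also an idle agent. We name the remaining agents after their inputs at time $n+1$:

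- scalars $v_0,\dots,v_n$, $s_0$, and $s_0'$;
- vectors $g_k,s_k,s_k'\in\mathbb R^2$, for $k=1,\dots,n$.

Thus $N=4n+5$.

*Links.* The following packets have delay one, and all others are lost.

- At time $k-1$, for $k=1,\dots,n$, the idle agent reaches every named agent except $g_k$ if $\beta_k=1$.
- At time $n$, the source reaches every $v_k$ and $g_k$.
- At time $n$, for $k\ge1$, the source reaches $s_k$ if $\beta_k=1$, and $s_k'$ if $\beta_k=0$.
- At time $n$, the source reaches $s_0$ if $\xi(\beta)=-1$, and $s_0'$ if $\xi(\beta)=1$.

Hence $g_k$ learns every bit except $\beta_k$, and the other named agents learn all of $\beta$.

*Cost.* Define
$$p_k=\Big(v_k-\tfrac{v_{k-1}}{\sqrt2},\,-\tfrac{v_{k-1}}{\sqrt2}\Big),\qquad q_k=\Big(-\tfrac{v_{k-1}}{\sqrt2},\,v_k+\tfrac{v_{k-1}}{\sqrt2}\Big).$$
The cost is
$$\begin{aligned}&(v_0-w-s_0)^2+(v_0+w-s_0')^2+\delta\sum_{k=0}^nv_k^2\\&\quad+2\sum_{k=1}^n\Big(|p_k-g_k-s_k|^2+|q_k+g_k-s_k'|^2+\delta|g_k|^2\Big),\end{aligned} \tag{13}$$
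plus the squares of all other inputs. Thus $J(0)=2$.

Each agent appears in boundedly many terms with bounded coefficients, so $D$, $L_0$, and $L$ are bounded by absolute constants. The quadratic part of (13) dominates $\delta$ times the squares of the $v_k$ and $g_k$. Each $s_k$ and $s_k'$ is a bounded linear combination of these inputs and one residual. Hence $m\ge\delta/C$ and $L/m\le C_0/\delta$, for absolute constants $C$ and $C_0$. We set $\delta=C_0/\kappa$.

*Optimal policy.* The cost is invariant under $(w,u)\mapsto(-w,-u)$, so the unique optimal policy is odd in $w$. Each optimal input is therefore $w$ times a function of $\beta$, and it vanishes when the agent has not received $w$. From now on, the names of the inputs denote these functions of $\beta$.

Each $s_k$ or $s_k'$ cancels its residual when it receives $w$. The first two terms of (13) thus contribute $\|v_0-\xi\|^2$.

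For $k\ge1$, fix the bits other than $\beta_k$. Let $p$ be the value of $p_k$ at $\beta_k=0$, and let $q$ be the value of $q_k$ at $\beta_k=1$. Since $g_k$ cannot depend on $\beta_k$, averaging over $\beta_k$ and minimizing gives
$$\min_g\big(|p-g|^2+|q+g|^2+2\delta|g|^2\big)=\tfrac12|p+q|^2+\tfrac\eta2|p-q|^2,\qquad\eta=\frac\delta{1+\delta}.$$
Averaged over the other bits, this equals $\|v_k-H_kv_{k-1}\|^2+\eta\|v_k-H_k'v_{k-1}\|^2$. Here the subscript $k$ means that the following matrices act on bit $k$:
$$H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad H'=\frac1{\sqrt2}\begin{bmatrix}1&-1\\-1&-1\end{bmatrix}.$$
These matrices are symmetric and orthogonal, and they anticommute. With $\chi=\sqrt{1+\eta^2}$, the matrix $U=(H+\eta H')/\chi$ is therefore orthogonal. Its squared entries are at most $\frac12+\eta\le\frac23$.

Substituting $v_k=U_k\cdots U_1\varphi_k$ reduces the cost to
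$$\|\varphi_0-\xi\|^2+\delta\sum_{k=0}^n\|\varphi_k\|^2+\sum_{k=1}^n\Big((1+\eta)\big(\|\varphi_k\|^2+\|\varphi_{k-1}\|^2\big)-2\chi\langle\varphi_k,\varphi_{k-1}\rangle\Big).$$
Its minimizer is $\varphi_k=\pi_k\xi$, for scalars $\pi_k$ whose ratios $r_k=\pi_k/\pi_{k-1}$ satisfy
$$r_n=\frac\chi{1+\eta+\delta},\qquad r_k=\frac\chi{2+2\eta+\delta-\chi r_{k+1}},\qquad\pi_0=\frac1{2+\eta+\delta-\chi r_1}.$$
Let $\lambda=1-2\sqrt\delta$. We have $1\le\chi\le1+\eta$, $\eta\le\delta$, and $\lambda(2+3\delta-\lambda)\le1$. Backward induction then gives $\lambda\le r_k\le1$ for all $k$, and $\pi_0\ge1/3$. The optimal input of the last agent in the chain is therefore
$$v_n^\star=\pi_n\,w\,(U^{\otimes n}\xi)(\beta),\qquad\pi_n\ge\lambda^n/3. \tag{14}$$

*Counting calls.* Draw $\xi$ uniformly at random, and let a protocol make at most $Q$ calls. Every history either does not involve $\xi$ or contains all of $\beta$. Each call can thus be answered by reading $\xi$ at one point, chosen without reference to the unread values. This includes reporting that a proposed history is impossible. The true scenario reveals one further value.

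Given the true scenario, the protocol's seeds, and all the answers, the unread values of $\xi$ remain independent uniform signs. The squared entries in a row of $U^{\otimes n}$ sum to one, and each is at most $(2/3)^n$. By (14), the input $v_n$ that the protocol applies satisfies
$$\mathbb E(v_n-v_n^\star)^2\ge\pi_n^2\big(1-(Q+1)(2/3)^n\big).$$
For each $\xi$, strong convexity bounds the excess cost below by $\frac m2\mathbb E(v_n-v_n^\star)^2$. If $Q+1\le\frac12(3/2)^n$, some $\xi$ therefore has excess cost at least $c_1\delta\lambda^{2n}$, where $c_1>0$ is absolute.

Choose $n=\lfloor\ln(1/\varepsilon)/(32\sqrt\delta)\rfloor$. Since $\lambda\ge e^{-4\sqrt\delta}$, we have $\lambda^{2n}\ge\varepsilon^{1/4}$. Also $\delta=C_0/\kappa\ge C_0\sqrt\varepsilon$. The excess cost is then at least $c_1C_0\varepsilon^{3/4}$, which exceeds $\varepsilon J(0)=2\varepsilon$ when $\kappa_0$ is large.

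Hence (7) requires $Q+1>\frac12(3/2)^n$. Since $NT=O(n^2)$ and $n=\Theta(\sqrt\kappa\ln(1/\varepsilon))$, the theorem follows. □

## References

[1] O. Shorinwa and M. Schwager, "Distributed model predictive control via separable optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, 2024.

[2] G. Belgioioso, D. Liao-McPherson, M. Hudoba de Badyn, N. Pelzmann, J. Lygeros, and F. Dörfler, "Stability and robustness of distributed suboptimal model predictive control," arXiv:2211.07341.

[3] G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser, "Decentralized real-time iterations for distributed NMPC," arXiv:2401.14898.

[4] M. Pierer von Esch, A. Völz, and K. Graichen, "Asynchronous sensitivity-based distributed NMPC," arXiv:2607.03412.

[5] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

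[6] R. Radner, "Team decision problems," *Annals of Mathematical Statistics*, vol. 33, 1962.

[7] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036.

[8] M. Kashyap and L. Lessard, "Agent-level optimal LQG control of dynamically decoupled systems with processing delays," arXiv:2009.01365.

[9] N. Matni, A. Lamperski, and J. C. Doyle, "Optimal two player LQR state feedback with varying delay," arXiv:1403.7790.

[10] S. M. Asghari, Y. Ouyang, and A. Nayyar, "Optimal local and remote controllers with unreliable uplink channels," arXiv:1611.07175.

[11] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

[12] N. Saldi, S. Yüksel, and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

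[13] A. Shapiro and A. Nemirovski, "On complexity of stochastic programming problems," in *Continuous Optimization*, Springer, 2005.

[14] Y. Chen and D. A. Goldberg, "Beating the curse of dimensionality in options pricing and optimal stopping," preprint, 2018.

[15] J. Zhang and P. Jaillet, "Efficient online mirror descent stochastic approximation for multi-stage stochastic programming," preprint, 2025.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[17] W. E, M. Hutzenthaler, A. Jentzen, and T. Kruse, "Multilevel Picard iterations for solving smooth semilinear parabolic heat equations," *Partial Differential Equations and Applications*, vol. 2, 2021.

[18] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," preprint, 2023.

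[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," in *Advances in Neural Information Processing Systems*, 2011.

[21] A. W. Harrow, A. Hassidim, and S. Lloyd, "Quantum algorithm for linear systems of equations," *Physical Review Letters*, vol. 103, 2009.

[22] J. S. Provan, "The complexity of reliability computations in planar and acyclic graphs," *SIAM Journal on Computing*, vol. 15, 1986.
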